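\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcC}{\mathcal C}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcJ}{\mathcal J}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Short Convexity Proof for Optimal Switching Problems\\ with Execution Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perninge solved a finite horizon optimal switching problem with non-uniform delays and ramping, in a Brownian filtration, through a system of Snell envelopes. We give a short proof that this system has exactly one solution dominated by a martingale, and that this solution yields the value and an optimal strategy. A single convexity inequality gives both uniqueness and uniform convergence of the Picard iterates, so the regularity of the limit needs no separate argument. Domination is not among the hypotheses of the original verification theorem. We show by an example that the theorem is false without it.
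\end{abstract}

\section{Introduction}

An operator runs $n$ production units during a finite period $[0,T]$. Each unit is off or on, so the mode of the plant is a vector in $\mcJ:=\{0,1\}^n$, initially $0$. A unit that is off produces nothing. When Unit $i$ has been on for a time $s$ it produces $R_i(s\wedge\delta_i)$, where $\delta_i>0$ is its delay and the ramp $R_i:[0,\delta_i]\to[0,\bar p_i]$ satisfies $R_i(0)=0$ and $R_i(\delta_i)=\bar p_i$. Starting the unit at time $t$ costs $c_i^0(t)$, and stopping it costs $c_i^1(t)$. A strategy $u$ with mode process $\xi$, output vector $p$ and total switching cost $C$ earns
\begin{equation}\label{eq:J}
J(u):=\E\bigg[\int_0^T\psi_{\xi_t}(t,X_t,p(t))\,dt+h_{\xi_T}(X_T,p(T))-C\bigg],
\end{equation}
where $X$ is an uncontrolled diffusion.

Without delays, such problems were reduced to iterated optimal stopping by Carmona and Ludkovski~\cite{CL}. Djehiche, Hamad\`ene and Popier~\cite{DHP} solved them through a finite system of Snell envelopes, and Martyr~\cite{Martyr} extended that solution to signed costs. Perninge~\cite{P} treated \eqref{eq:J} by adding the ages of the running units to the state, which makes the system uncountable. His solution consists of a verification theorem and an existence theorem \cite[Theorems 3.1 and 3.3]{P}, and these are the results that we reprove. Later extensions cover random lags~\cite{Plag} and rewards with memory~\cite{Pmem}.

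Most of the work in \cite{P} goes into regularity. Each Picard iterate is identified with the value of a problem with a limited number of switches, and several continuity properties are established for it. The monotone limit is at first only c\`adl\`ag. Its jumps are excluded by following a chain of simultaneous switches until it closes a loop, as in \cite{DHP}, and its continuity in the state is then recovered separately. For a related impulse control problem, J\"onsson and Perninge~\cite{JP} obtain uniform convergence by estimating the probability that optimal strategies of the truncated problems intervene many times. This also rests on the control interpretation of the iterates.

Our proof needs none of these steps. Besides classical optimal stopping it uses two lemmas. Lemma~\ref{lem:field} says that the Snell envelope preserves pathwise continuity in a parameter. Lemma~\ref{lem:key} is a one-step inequality which gives monotonicity, the a priori bound, uniform convergence and uniqueness, with no reference to strategies. Strategies enter only through the usual telescoping sum, which we take from \cite{DHP,P}.

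The use of convexity to prove uniform convergence of iterated obstacle problems is due to Hanouzet and Joly~\cite{HJ}. Mixing with a strict supersolution is familiar from the work of Ishii~\cite{Ishii} on impulse control. The closest statement to Lemma~\ref{lem:key} that we know is that of Reisinger and Zhang \cite[Lemma 3.3]{RZ}, for finite-dimensional systems. Their contraction factor depends on a uniform bound for the data, which is not available here. What we add is a random remainder that is reduced by a fixed amount at each step.

Our statement departs from that of \cite{P} in one respect. We prove uniqueness among solutions dominated by a martingale, whereas \cite[Theorem 3.1]{P} asserts it among square integrable solutions that are continuous in mean with respect to the state. The proof given there ends by dominated convergence, and the later paper \cite[Definition 3.1]{Plag} assumes a bound that implies ours. In Section~\ref{sec:ex}, which the proof does not use, we show that the assertion without domination is false. Existence, convergence of the iterates, the formula for the value and optimality of the strategy are proved with no added assumption on the problem.

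\section{Preliminaries}

Let $(\mcF_t)_{0\le t\le T}$ be the completed filtration of an $m$-dimensional Brownian motion $W$. In \cite{P}, $X$ solves a stochastic differential equation driven by $W$, with Lipschitz coefficients of linear growth. We only use that $X$ is adapted and continuous and that $\sup_t|X_t|$ has moments of all orders. Every martingale in this filtration has a continuous version, and $\E_s[\eta]$ denotes that version of $\E[\eta\,|\,\mcF_s]$.

Our notation is as follows.
\begin{itemize}
\item $\mcT_\sigma$ is the set of stopping times with values in $[\sigma,T]$.
\item For $b,\beta\in\mcJ$ and $z\in\R^n$ put $\delta^b:=(b_i\delta_i)_i$, $R(z):=(R_i(z_i^+\wedge\delta_i))_i$ and $c^b_\beta:=\sum_{i:\,b_i\ne\beta_i}c_i^{b_i}$. Operations on vectors are componentwise.
\item $\mcD$ is the compact set of \emph{states} $y=(t,z,b)$ with $t\in[0,T]$, $b\in\mcJ$ and $0\le z\le\delta^b$. The vector $z$ records the ages of the units at time $t$.
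\item $\mcS^2$ is the space of continuous adapted processes $Z$ with $\sup_s|Z_s|\in L^2$. We let $\mcC$ be the space of adapted fields $(Y^y_s)$ that are a.s.\ jointly continuous on $[0,T]\times\mcD$ and satisfy $|Y|_\infty:=\sup_{s,y}|Y_s^y|\in L^2$. It is complete for the $L^2$-norm of $|Y|_\infty$.
\item A strategy $u\in\mcU$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le T$ and $\mcF_{\tau_j}$-measurable modes $\beta_j$, where $\beta_0=0$ and $\beta_j\ne\beta_{j-1}$ exactly when $\tau_j<T$. This is the chronological listing of the switching times of the individual units, with ties allowed. We put $N:=\#\{j\ge1:\tau_j<T\}$, $C_k:=\sum_{j=1}^kc^{\beta_{j-1}}_{\beta_j}(\tau_j)$ and $C:=\lim_kC_k$.
\end{itemize}
We work under the following assumptions, which are implied by those of \cite{P}.
\begin{itemize}
\item The functions $R_i$, $\psi_b$ and $h_b$ are continuous, and $\psi_b$ and $h_b$ have polynomial growth.
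\item The costs $c_i^0,c_i^1:[0,T]\to\R$ are continuous, and their minima satisfy $\underline c_i^0+\underline c_i^1>0$ for every $i$.
\item For all $\beta\ne b$, $x\in\R^m$ and $0\le p\le R(\delta^b)$,
\begin{equation}\label{eq:term}
h_\beta(x,p\wedge R(\delta^\beta))-c^b_\beta(T)\le h_b(x,p).
\end{equation}
\end{itemize}

\noindent\textbf{Problem 1.} Maximize $J$ over $\mcU$.

\medskip
A single switch need not have a positive cost. We correct this with a potential, as is customary in shortest path problems.

\begin{prop}\label{prop:cost}
There are constants $\eps>0$ and $(\phi_b)_{b\in\mcJ}$, each $\phi_b$ being an upper bound for all the functions $|c^{b'}_{\beta}|$, such that
\begin{equation}\label{eq:pot}
c^b_\beta(s)\ge\eps+\phi_\beta-\phi_b\qquad(\beta\ne b,\ 0\le s\le T).
\end{equation}
Consequently $C_k\ge\eps(N\wedge k)-\phi_0$, and $J(u)=-\infty$ unless $\E[N]<\infty$.
\end{prop}

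\begin{proof}
Take $\eps:=\frac12\min_i(\underline c_i^0+\underline c_i^1)$ and $\phi_b:=\kappa-\frac12\sum_i\underline c_i^{b_i}$ with $\kappa$ large. Then $c^b_\beta+\phi_b-\phi_\beta\ge\frac12\sum_{i:\,b_i\ne\beta_i}(\underline c_i^0+\underline c_i^1)\ge\eps$. Summing along $u$ gives the bound on $C_k$. The other terms in \eqref{eq:J} are bounded by an integrable variable.
\end{proof}

Call an adapted process $U$ a \emph{reward} if $\sup_s|U_s|\in L^2$ and its paths are continuous on $[0,T)$ with a limit $U_{T-}\le U_T$. We quote one classical result on optimal stopping; see \cite{EK}, \cite[Sections 2 and 5]{EKPPQ} or \cite[Proposition 2]{DHP}.

\begin{thm}[Snell envelope]\label{thm:snell}
For every reward $U$ there is a process $S(U)\in\mcS^2$ such that $S(U)_\sigma=\esssup_{\tau\in\mcT_\sigma}\E_\sigma[U_\tau]$ for all $\sigma\in\mcT_0$. The supremum is attained at $\inf\{s\ge\sigma:S(U)_s=U_s\}$.
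\end{thm}

\begin{lem}\label{lem:field}
Let $(U^y)_{y\in\mcD}$ be rewards such that $y\mapsto U^y$ is a.s.\ continuous for the uniform norm and $|U|_\infty\in L^2$. Then there is $Z\in\mcC$ such that, for every $\sigma\in\mcT_0$ and every $\mcF_\sigma$-measurable state $\vartheta$,
\[
Z^\vartheta_\sigma=\esssup_{\tau\in\mcT_\sigma}\E_\sigma[U^\vartheta_\tau],
\]
and the supremum is attained at $\inf\{s\ge\sigma:Z^\vartheta_s=U^\vartheta_s\}$.
\end{lem}

\begin{proof}
Let $w_l:=\sup\{|U^y_s-U^{y'}_s|:s\le T,\ |y-y'|<1/l\}$. Since $\mcD$ is compact and $w_l\le2|U|_\infty$, we have $w_l\downarrow0$ in $L^2$. By Doob's inequality, $w_l^*:=\sup_s\E_s[w_l]\downarrow0$ a.s. Fix a countable dense set $\mcD_0\subset\mcD$. Outside one null set,
\[
\sup_s|S(U^y)_s-S(U^{y'})_s|\le w_l^*\qquad\text{whenever } y,y'\in\mcD_0,\ |y-y'|<1/l.
\]
Thus $y\mapsto S(U^y)\in C[0,T]$ is uniformly continuous on $\mcD_0$. Let $Z$ be its continuous extension to $\mcD$. As $|Z|_\infty\le\sup_s\E_s[|U|_\infty]$, we have $Z\in\mcC$.

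Given $\sigma$ and $\vartheta$, define a reward $V$ by $V_s:=\E_s[U^\vartheta_\sigma]$ for $s<\sigma$ and $V_s:=U^\vartheta_s$ for $s\ge\sigma$. For $y\in\mcD_0$ the event $\{|\vartheta-y|<1/l\}$ belongs to $\mcF_\sigma$. On this event $|V-U^y|\le w_l$ on $[\sigma,T]$, and hence $|S(V)_{s\vee\sigma}-Z^y_{s\vee\sigma}|\le w^*_l$. Outside one null set this holds for all $l$, all $y\in\mcD_0$ and all $s$. Letting $y\to\vartheta$ gives $S(V)=Z^\vartheta$ on $[\sigma,T]$. Now apply Theorem~\ref{thm:snell} to $V$.
\end{proof}

\section{Solution by state space augmentation}

For a state $y=(t,z,b)$, the revenues obtained without switching are
\[
f^y_s:=\psi_b\big(s,X_s,R(z+(s-t)b)\big),\qquad A^y_s:=\int_0^sf^y_r\,dr,\qquad H^y:=h_b\big(X_T,R(z+(T-t)b)\big).
\]
A switch to mode $\beta$ at time $s$ leads to the state
\[
g_\beta(s,y):=\big(s,\,(z+(s-t)b)^+\wedge\delta^\beta,\,\beta\big).
\]
All of these are continuous in $(s,y)$.

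By a \emph{family} we mean adapted processes $(Y^y)_{y\in\mcD}$ such that each process $s\mapsto Y_s^{g_\beta(s,y)}$, $\beta\neq b$, has a right-continuous version. That version gives a meaning to its value at a stopping time, and we always use it. Relations between families are understood a.s.\ for each $(s,y)$. A family is \emph{dominated} if $|Y|\le\E_\cdot[\eta]$ for some integrable $\eta\ge0$. Every $Y\in\mcC$ is a dominated family, with $\eta=|Y|_\infty$. For a dominated family put
\begin{align*}
(\mcM Y)^y_s&:=\max_{\beta\ne b}\big\{Y_s^{g_\beta(s,y)}-c^b_\beta(s)\big\},\\
U(Y)^y_s&:=A^y_s+\ett_{[s<T]}(\mcM Y)^y_s+\ett_{[s=T]}H^y,\\
(QY)^y_s&:=\esssup_{\tau\in\mcT_s}\E_s\big[U(Y)^y_\tau\big]-A^y_s.
\end{align*}
The system of Snell envelopes in \cite[equation (3.1)]{P} then reads
\begin{equation}\label{eq:sys}
Y=QY.
\end{equation}
If $Y\in\mcC$ and $Y_T\le H$, then $A$ and $\mcM Y$ belong to $\mcC$, and $(\mcM Y)_T\le H$ by \eqref{eq:term}. So Lemma~\ref{lem:field} applies to $U(Y)$. Taking the version $QY=Z-A$, we obtain
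\begin{equation}\label{eq:stable}
Y\in\mcC,\quad Y_T\le H\qquad\Longrightarrow\qquad QY\in\mcC,\quad (QY)_T=H.
\end{equation}

Next let $\bar f_s:=\max_y|f^y_s|$ and $\bar H:=\max_y|H^y|$, and define
\[
\Phi^y_s:=\phi_b+\E_s\bigg[\int_s^T\bar f_r\,dr+\bar H\bigg],\qquad K:=\max_b\phi_b+\int_0^T\bar f_r\,dr+\bar H.
\]
Then $K\in L^2$, $\Phi\in\mcC$ and $0\le\Phi\le\E_\cdot[K]$. By its definition and \eqref{eq:pot}, $\Phi$ is a strict supersolution:
\begin{equation}\label{eq:strict}
A^y+\Phi^y\text{ is a supermartingale},\qquad H\le\Phi_T,\qquad\mcM\Phi\le\Phi-\eps.
\end{equation}

\begin{lem}\label{lem:key}
Let $Y$ and $Y'$ be dominated families, let $\lambda\in[0,1]$, and let $\eta\ge0$ be integrable. If
\begin{equation}\label{eq:hyp}
Y\le(1-\lambda)Y'+\lambda\Phi+\E_\cdot[\eta],
\end{equation}
then
\[
QY\le(1-\lambda)QY'+\lambda\Phi+\E_\cdot[(\eta-\lambda\eps)^+].
\]
\end{lem}

\begin{proof}
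Fix $y$. Evaluate \eqref{eq:hyp} at time $s$ and state $g_\beta(s,y)$, subtract $c^b_\beta(s)$, and maximize over $\beta$. This gives
\[
\mcM Y\le(1-\lambda)\mcM Y'+\lambda\mcM\Phi+\E_\cdot[\eta]\le(1-\lambda)\mcM Y'+\lambda\Phi+\E_\cdot[\eta-\lambda\eps],
\]
simultaneously for all $s<T$ by right-continuity. Since $H\le\Phi_T$, on the whole of $[0,T]$ we have
\[
U(Y)\le(1-\lambda)U(Y')+\lambda(A+\Phi)+\E_\cdot[(\eta-\lambda\eps)^+].
\]
The last two terms are continuous supermartingales. Evaluate at $\tau\in\mcT_s$, apply $\E_s$ and optional sampling, take the essential supremum over $\tau$, and subtract $A_s$.
\end{proof}

\subsection{Verification theorem}

Along a strategy $u$ the successive states are $y_0:=(0,0,0)$ and
\[
y_j:=g_{\beta_j}(\tau_j,y_{j-1})\ \text{ if }\tau_j<T,\qquad y_j:=y_{j-1}\ \text{ if }\tau_j=T.
\]
The running revenue on $[\tau_{j-1},\tau_j)$ is $f^{y_{j-1}}$, and for $N<\infty$ the terminal revenue is $H^{y_N}$.

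\begin{thm}\label{thm:ver}
Suppose that $Y\in\mcC$ solves \eqref{eq:sys}. Then every dominated family that solves \eqref{eq:sys} is a version of $Y$. Moreover:
\begin{itemize}
\item[(i)] $Y_0^{0,0,0}=\sup_{u\in\mcU}J(u)$.
\item[(ii)] Define $u^*$ and its states $y_j^*$ recursively by
\[
\tau_j^*:=\inf\Big\{s\ge\tau^*_{j-1}:Y_s^{y^*_{j-1}}=(\mcM Y)_s^{y^*_{j-1}}\Big\}\wedge T,
\]
where, on $\{\tau_j^*<T\}$, the mode $\beta_j^*$ is any $\mcF_{\tau_j^*}$-measurable maximizer in $(\mcM Y)_{\tau_j^*}^{y^*_{j-1}}$. Then $\E[N^*]<\infty$ and $u^*$ solves Problem 1.
\end{itemize}
\end{thm}

\begin{proof}
Let $Y'$ be a dominated solution, and choose an integrable $\eta\ge0$ with $|Y|+|Y'|\le\E_\cdot[\eta]$. Then \eqref{eq:hyp} holds for every $\lambda\in(0,1]$, and $k$ applications of Lemma~\ref{lem:key} give
\[
Y\le(1-\lambda)Y'+\lambda\Phi+\E_\cdot[(\eta-k\lambda\eps)^+].
\]
Letting $k\to\infty$ and then $\lambda\to0$ yields $Y\le Y'$. The reverse inequality follows in the same way.

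Now take $u\in\mcU$. We have $Y_T=H$, so Lemma~\ref{lem:field} applies to $U(Y)$, and by \eqref{eq:sys} and continuity its field is $Z=Y+A$. With $\sigma=\tau_{j-1}$ and $\vartheta=y_{j-1}$ it gives
\[
Y_{\tau_{j-1}}^{y_{j-1}}\ge\E_{\tau_{j-1}}\bigg[\int_{\tau_{j-1}}^{\tau_j}f_r^{y_{j-1}}dr-c^{\beta_{j-1}}_{\beta_j}(\tau_j)+Y^{y_j}_{\tau_j}\bigg].
\]
Equality holds for $u^*$, because $\tau_j^*$ is the optimal time of the lemma and $\beta_j^*$ is a maximizer. Taking expectations and summing,
\begin{equation}\label{eq:tele}
Y_0^{y_0}\ge\E\bigg[\sum_{j=1}^k\int_{\tau_{j-1}}^{\tau_j}f_r^{y_{j-1}}dr+Y^{y_k}_{\tau_k}-C_k\bigg],\qquad\text{with equality for }u^*.
\end{equation}
The terms other than $C_k$ have a sum bounded in absolute value by $K+|Y|_\infty$. By the equality and Proposition~\ref{prop:cost}, $\E[N^*\wedge k]$ is therefore bounded in $k$, so $\E[N^*]<\infty$.

Whenever $\E[N]<\infty$, the right side of \eqref{eq:tele} tends to $J(u)$ by dominated convergence, since $|C_k|\le\phi_0N$ and $Y^{y_k}_{\tau_k}=H^{y_N}$ for $k>N$. Hence $J(u)\le Y_0^{y_0}=J(u^*)$. All other strategies have $J(u)=-\infty$.
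\end{proof}

\subsection{Existence}

The Picard iterates of \cite{P} are $(Y^{(0)})^y_s:=\E_s[A^y_T+H^y]-A^y_s$ and $Y^{(k)}:=QY^{(k-1)}$ for $k\geq1$.

\begin{thm}\label{thm:ex}
The iterates $Y^{(k)}$ have versions in $\mcC$, and these increase to a solution $Y\in\mcC$ of \eqref{eq:sys}, with $|Y-Y^{(k)}|_\infty\to0$ a.s.\ and in $L^2$. In particular each $Y^y$ belongs to $\mcS^2$, and $\E[\sup_s|Y^{y'}_s-Y^y_s|^2]\to0$ as $y'\to y$.
\end{thm}

\begin{proof}
Since $\phi_\beta+c^b_\beta\ge0$, we have $U(-\Phi)\le\E_\cdot[A_T+H]$, with equality at $T$. Hence $Y^{(0)}=Q(-\Phi)$. As $-\Phi_T\le H$, \eqref{eq:stable} puts every iterate in $\mcC$.

Lemma~\ref{lem:key} with $\eta=0$ shows that $Q$ is monotone (take $\lambda=0$) and preserves the upper bound $\Phi$ (take $\lambda=1$). From $|Y^{(0)}|\le\Phi$ we therefore get
\[
-\Phi\le Y^{(0)}\le Y^{(1)}\le\dots\le\Phi .
\]
So the pair $(Y^{(l)},Y^{(0)})$ satisfies \eqref{eq:hyp} with $\eta=2K$, for all $l$ and $\lambda$. Apply the lemma $k$ times with $\lambda=1/\sqrt k$, and use $\Phi-Y^{(k)}\le\E_\cdot[2K]$. The result is
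\[
0\le Y^{(k+l)}-Y^{(k)}\le\E_\cdot[\eta_k],\qquad\eta_k:=\frac{2K}{\sqrt k}+\big(2K-\eps\sqrt k\big)^+ .
\]
By continuity this holds for all $(s,y)$ at once. Since $\eta_k\to0$ in $L^2$, Doob's inequality shows that the iterates converge in $\mcC$ to some $Y$. The sequence $|Y-Y^{(k)}|_\infty$ decreases, so it also tends to zero a.s.

Finally $Y^{(k)}\le Y\le Y^{(k)}+\E_\cdot[\eta_k]$, and the lemma with $\lambda=0$ gives $Y^{(k+1)}\le QY\le Y^{(k+1)}+\E_\cdot[\eta_k]$. Thus $QY=Y$. The last sentence of the theorem holds for every element of $\mcC$, by dominated convergence.
\end{proof}

By Theorems~\ref{thm:ver} and~\ref{thm:ex}, the system \eqref{eq:sys} has exactly one dominated solution. It has the regularity required in \cite{P}, and its jointly continuous version gives the value of Problem~1 and an optimal strategy. This completes the proof.

\section{Example of an undominated solution}\label{sec:ex}

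We now show that the regularity hypotheses of \cite[Theorem 3.1]{P} cannot replace domination. Take $n=3$, $m=1$, $T=\delta_i=3$, linear ramps, $\psi=h=0$, $c_i^0=1$ and $c_i^1=0$. These data satisfy all assumptions of \cite{P}. Clearly $\sup_uJ(u)=0$, and the dominated solution is zero. We use the same formula for $Q$ on undominated families whenever the processes $U(Y)^y$ are rewards.

\begin{prop}
For these data, \eqref{eq:sys} has a solution $Y$ such that $y\mapsto Y^y$ is continuous from $\mcD$ to $\mcS^2$, all the processes $s\mapsto Y_s^{g_\beta(s,y)}$ are continuous, and $Y_0^{0,0,0}=1$.
\end{prop}

The solution assigns a fictitious value to having started two units in two particular short time windows. The cost of each new start is offset by a chance that this value triples.

\begin{proof}
\emph{(i) Construction.} Let $\rho_1$ be $\mcF_1$-measurable and uniform on $[1,2]$. Put $\rho_{j+1}:=\rho_j+2^{-j}$ and $\rho_\infty:=\rho_1+1$. We call $[\rho_j,\rho_{j+1}]$ period $j$. The tent function
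\[
\chi_j(a):=(1-100^j|a-\mu_j|)^+,\qquad\mu_j:=\rho_j+2^{-j-2},
\]
is supported in the first half of that period. Let $\bar\chi_j(s):=\max_{r\ge s}\chi_j(r)$.

In the state $y=(t,z,b)$, a running unit $i$ has the \emph{date} $t-z_i$. Define the \emph{scores} $q_j(y):=\max_ib_i\chi_j(t-z_i)$ for $j\ge1$, and $q_{-1}=q_0:=1$. A switch at time $s$ gives the date $s$ to newly started units. For a unit that stays on, it changes the date $a$ to $(a\wedge s)\vee(s-T)$. When $s\ge t$, this does not affect the contribution of that unit to any score.

Define triples $(k_j,l_j,L_j)$, starting from $(k_1,l_1,L_1)=(-1,0,1)$. If $L_j=0$, the triple stays unchanged. Otherwise use the increment of $W$ over the second half of period $j$ to move to one of
\[
(k_j,j,3L_j),\qquad(l_j,j,3L_j),\qquad(k_j,l_j,0),
\]
each with probability $1/(3L_j)$, and to stay unchanged with the remaining probability. Then $k_j<l_j<j$ and $L_j\le3^{l_j}$. Almost surely $L_j=0$ eventually, because each positive level is left in finite time, and is left for $0$ with probability $1/3$.

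For $s$ in period $j$, let $\pi^0_s,\pi^1_s,\pi^2_s$ be the martingales $\E_s[L_{j+1}\ett_{[(k_{j+1},l_{j+1})=e]}]$ for $e=(k_j,l_j)$, $(k_j,j)$, $(l_j,j)$, respectively. They vanish if $L_j=0$. Otherwise they equal $L_j-1$, $1$, $1$ throughout the first half of the period. With $x:=q_{k_j}(y)$ and $x':=q_{l_j}(y)$, set
\[
F^y_s(v):=\pi^0_s(x+x'-1)^++\pi^1_s(x+v-1)^++\pi^2_s(x'+v-1)^+ .
\]
This is nondecreasing in $x$, $x'$ and $v$. For $s\ge t$ define $Y^y_s:=1$ if $s\le\rho_1$, $Y^y_s:=0$ if $s\ge\rho_\infty$, and
\begin{equation}\label{eq:bubble}
Y^y_s:=\max\big\{F^y_s(q_j(y)),\ F^y_s(\bar\chi_j(s))-1\big\}\qquad\text{in period }j.
\end{equation}
At $s=\rho_j\ge t$ we have $q_j(y)=0$ and $\bar\chi_j(s)=1$, so \eqref{eq:bubble} equals $G_j:=L_j(x+x'-1)^+$. At $s=\rho_{j+1}$ it equals $G_{j+1}$. Also $G_1=1$, and $Y$ vanishes after finitely many periods. Hence $Y$ is a.s.\ jointly continuous on $\{(s,y):s\ge t\}$. Only these values enter the processes $Y_s^{g_\beta(s,y)}$, which are thus jointly continuous on $[0,T]\times\mcD$.

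\medskip
\emph{(ii) Integrability.} Fix $y$ and let $I$ be the largest index with $q_I(y)>0$. Since $\rho_1$ is uniform, $\Prob[I=j]\le6\cdot100^{-j}$ for $j\ge1$. So $3^{I+1}$ is bounded in $L^3$, uniformly in $y$. We claim that
\begin{equation}\label{eq:bd}
0\le Y^{y'}_s\le3^{I+1}\qquad\text{for }y'=g_\beta(s,y),\text{ and for }y'=y\text{ if }s\ge t.
\end{equation}
It suffices to consider $s$ in some period $j$. If $l_j\le I$, then $Y^{y'}_s\le3L_j\le3^{I+1}$. Suppose $l_j>I$. Every date of $y'$ is a date of $y$, equals $s$, or is nonpositive, so $q_{l_j}(y')=0$. Then $F^{y'}_s(v)\le\pi^1_sv$, which gives $Y_s^{y'}\le1$ in the first half of the period. In the second half $q_j(y')=\bar\chi_j(s)=0$, and so $Y_s^{y'}=0$.

\medskip
\emph{(iii) The equation for $s\ge t$.} A switch in period $j$ cannot raise $x$ or $x'$. It can raise $q_j$ only to $\chi_j(s)$, and then it costs at least $1$. By \eqref{eq:bubble} it follows that $\mcM Y\le Y$. Outside the periods this inequality is clear.

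On the second half of a period, $Y^y=F^y(q_j(y))$ is a martingale, because the scores are $\mcF_1$-measurable. On the first half $Y^y$ is nonincreasing. It decreases only at times $s\ge\mu_j$ at which $Y^y_s=F^y_s(\chi_j(s))-1$. At such a time choose a unit that is not needed to attain the two scores $x$ and $x'$; one exists since $n=3$. If it is off, start it at cost $1$, which makes the first entry in \eqref{eq:bubble} at least $F^y_s(\chi_j(s))$. If it is on, stop it at no cost, which leaves the second entry unchanged. In both cases we find $(\mcM Y)^y_s=Y^y_s$.

Thus on $[t,T]$ the process $Y^y$ is a continuous local martingale minus a continuous increasing process that grows only when $Y^y=(\mcM Y)^y$. By \eqref{eq:bd} it is a supermartingale, and a martingale from any time $s$ until it next meets $U(Y)^y$. It also majorizes $U(Y)^y$, with equality at $T$. Therefore $Y^y_s=(QY)^y_s$ for $s\ge t$.

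\medskip
\emph{(iv) Extension to $s<t$.} By (i) and (ii), and since $(\mcM Y)_T\le0$, each $U(Y)^y$ is a reward. Put $Y^y_s:=S(U(Y)^y)_s$ for $s<t$. This does not change $U(Y)$, so $Y^y=S(U(Y)^y)$ on $[0,T]$ and \eqref{eq:sys} holds. In the uniform norm, the map $y\mapsto U(Y)^y$ is a.s.\ continuous and bounded in $L^3$, hence continuous in $L^2$. By Doob's inequality $y\mapsto Y^y$ is continuous in $\mcS^2$. Finally, $Y_0^{0,0,0}=1$ by construction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CL} R.~Carmona and M.~Ludkovski. Pricing asset scheduling flexibility using optimal switching. \emph{Appl. Math. Finance}, 15:405--447, 2008.

\bibitem{DHP} B.~Djehiche, S.~Hamad\`ene and A.~Popier. A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.}, 48:2751--2770, 2009.

\bibitem{EK} N.~El Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'et\'e de probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876. Springer, 1981.

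\bibitem{EKPPQ} N.~El Karoui, C.~Kapoudjian, E.~Pardoux, S.~Peng and M.-C.~Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.}, 25:702--737, 1997.

\bibitem{HJ} B.~Hanouzet and J.-L.~Joly. Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite. \emph{C. R. Acad. Sci. Paris S\'er. A}, 286:735--738, 1978.

\bibitem{Ishii} K.~Ishii. Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems. \emph{Funkcial. Ekvac.}, 36:123--141, 1993.

\bibitem{JP} J.~J\"onsson and M.~Perninge. Finite horizon impulse control of stochastic functional differential equations. arXiv:2006.09768, 2020.

\bibitem{Martyr} R.~Martyr. Finite-horizon optimal multiple switching with signed switching costs. arXiv:1411.3971, 2014.

\bibitem{P} M.~Perninge. A limited-feedback approximation scheme for optimal switching problems with execution delays. arXiv:1605.00606, 2016. All references to its statements are to the arXiv text.

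\bibitem{Plag} M.~Perninge. On the finite horizon optimal switching problem with random lag. arXiv:1808.08080, 2018.

\bibitem{Pmem} M.~Perninge. A finite horizon optimal switching problem with memory and application to controlled SDDEs. arXiv:1905.09473, 2019.

\bibitem{RZ} C.~Reisinger and Y.~Zhang. A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. arXiv:1808.04747, 2018.

\end{thebibliography}
\end{document}
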